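\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OO}{O}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
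\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}\ }

\title{The Minimax Complexity of Nested Simulation\\ for General Functions of a Loss with Bounded Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
We study the computation of $\E[g(X_0)]$, where the loss $X_0$ is a conditional expectation and $g$ is any integrable function with compact support. The loss has a bounded or H\"older density, and the inner noise has enough bounded conditional moments. Algorithms may be fully adaptive, but observe only simulated cash flows. For a real-valued loss, we show that the minimax error with $n$ inner samples is equivalent to an explicit $K$-functional of $g$ at $n^{-1/2}$, uniformly over all $g$ supported in a given interval. In particular, an accuracy $\varepsilon$ is attainable at the canonical cost $\varepsilon^{-2}$ if and only if $g$ lies in the Besov space $B^1_{1,1}$, and if and only if there is an unbiased estimator with bounded variance and expected cost. For vector-valued losses, the formula holds up to a factor $(\ln\ln n)^{1/2}$. We also find the order of the minimax error of every distortion risk measure whose distortion is affine near $0$ and $1$, for losses with bounded second moment and a Lipschitz density bounded below away from the tails. The price of nesting is an integral of second differences of the distortion. Expected shortfall and value-at-risk are the extreme cases, with complexities $\varepsilon^{-2}$ and $\varepsilon^{-2}|\ln\varepsilon|^2$, and every intermediate power of the logarithm occurs.
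\end{minipage}
\end{center}

\section{Introduction}

The future loss of a derivatives portfolio is a conditional expectation $X_0$ of its cash flows given a risk scenario. When no pricing formula exists, each scenario calls for an inner simulation. The basic question is how much this adds to the canonical cost $\varepsilon^{-2}$ of reaching an accuracy $\varepsilon$ with exact samples. It has been studied one functional at a time. For loss probabilities and the value-at-risk (VaR), the uniform nested scheme of Gordy and Juneja~\cite{GJ} costs $\varepsilon^{-3}$. Cr\'epey et al.~\cite{CFL} combine stochastic approximation with the multilevel method of Giles~\cite{Giles}. They reach at best $\varepsilon^{-5/2}$ for the VaR and $\varepsilon^{-2}|\ln\varepsilon|^2$ for the expected shortfall (ES), and ask whether the gap to the non-nested Robbins--Monro scheme can be closed for the VaR. Adaptive inner sampling in the manner of Broadie et al.~\cite{BDM} leads to $\varepsilon^{-2}|\ln\varepsilon|^2$ for loss probabilities in Giles and Haji-Ali~\cite{GH}, and to $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ for the VaR in Cr\'epey et al.~\cite{CFLS}. The canonical cost is known to be attainable for smooth and some piecewise linear functions of $X_0$; see Blanchet and Glynn~\cite{BG}, Bujok et al.~\cite{BHR} and Giles and Goda~\cite{GG}. We refer to~\cite{CVaR} for recent work on the ES.

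Less is known about lower bounds. In the language of infinite-armed bandits, Wang et al.~\cite{Wang} find the complexity exponents of the mean, median, maximum and trimmed mean. For the median they constrain the density only in a shrinking neighbourhood of it, which is a harder problem than ours. The closest work is the preprint~\cite{Curv}. It derives lower bounds for convex functions of $X_0$ by superposing perturbations at several scales. It also exhibits two convex functions with the same curvature profile and different adaptive costs, so that this profile cannot determine the complexity. Its class of models differs from ours, in which Lipschitz convex functions of a real loss are locally of canonical cost. To our knowledge, no formula is available for the complexity of a general function.\\

The present paper gives such a formula for losses with a bounded density and inner noise with enough moments, among algorithms that see only the simulated cash flows. For a real-valued loss and any compactly supported $g\in L^1$, Theorem~\ref{thm:main} shows that the smallest worst-case error on $\E[g(X_0)]$ with $n$ inner samples is of the order
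\begin{equation}\label{eq:intro}
\inf_{v}\Big(\|g-v\|_{L^1}+n^{-\frac12}\|v\|_{B^1_{1,1}}\Big).
\end{equation}
Additional H\"older regularity of the density weakens the first norm and leaves the second unchanged. The functions of canonical cost therefore form the Besov space $B^1_{1,1}$, whatever that regularity (Theorem~\ref{thm:canonical}). For vector-valued losses, the Besov norm is replaced by a norm built on trees of dyadic cubes, and our bounds match up to a factor $(\ln\ln n)^{1/2}$. Theorem~\ref{thm:risk} treats distortion risk measures that are affine in the tails, under a Lipschitz density bounded below in the bulk. It answers the question of~\cite{CFL}, in the minimax sense, for all of these risk measures at once and gives the size of the gap.

The proof rests on a correspondence between sampling rules and trees. Each tree yields an adaptive multilevel estimator. Conversely, the survival probabilities of an arbitrary sampling rule are dominated by a mixture of trees of comparable cost. Several ingredients are borrowed: antithetic level corrections~\cite{BHR,BG}, the randomised truncation of Rhee and Glynn~\cite{RG}, the wavelet trees of Cohen et al.~\cite{CDDD}, and the principle of Donoho and Liu~\cite{DL} that linear functionals are governed by a modulus of continuity. The entropy-based choice of confidence levels in Algorithm~\ref{alg} resembles that of Chen and Li~\cite{CL}.\\

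Section~\ref{sec:setup} fixes the model and the norms. Section~\ref{sec:tree} constructs the estimator attached to a tree. Section~\ref{sec:opt} gives the lower bound and the main theorems. Risk measures are treated in Sect.~\ref{sec:risk}. The longer proofs are in Appendices~\ref{app:tree}--\ref{app:risk}.

\section{Baseline setup}\label{sec:setup}

\subsection{Nested losses and their simulation}

Let $Y$ (the scenario) and $Z$ be independent random variables, let $\varphi$ be a measurable $\R^d$-valued function, and set
\[
X_0=\E[\varphi(Y,Z)\,|\,Y].
\]
The case $d=1$ is the setting of~\cite{CFL}, and $d\ge2$ corresponds to several sub-portfolios. We write $\|\cdot\|_{C^0}$ for the essential supremum norm. For $s>0$ and $k=\lceil s\rceil-1$, $\|u\|_{C^s}$ is the largest among the supremum norms of the derivatives of $u$ of order at most $k$ and the $(s-k)$-H\"older constants of those of order $k$. Thus $s=1$ means bounded and Lipschitz.

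\begin{assumption}\label{asp}
\begin{enumerate}[\rm(i)]
\item $X_0$ has a density $f$ with $\|f\|_{C^s}\le M$.
\item $\E[|\varphi(Y,Z)-X_0|^{2d+4}\,|\,Y]\le M^{2d+4}$ almost surely.
\end{enumerate}
\end{assumption}

Let $\cM_s$ be the class of models $(Y,Z,\varphi)$ satisfying Assumption~\ref{asp}. Here $s\ge0$ is fixed, and $M\ge1$ is a fixed constant above a threshold that depends on $d$ and $s$. The threshold ensures that $\cM_s$ contains the Gaussian models of Sect.~\ref{sec:info}.

An \emph{algorithm} has access to i.i.d.\ scenarios $Y^{(1)},Y^{(2)},\dots$, which it does not observe. At each step, using the past observations and an independent random seed, it either stops and returns an estimate, or selects an index $i$ and observes $\varphi(Y^{(i)},Z')$ for a fresh copy $Z'$ of $Z$. Its cost is the number of observations. We call \emph{link} a function $g\in L^1(\R^d)$ that vanishes outside a fixed cube $[-R,R]^d$, and define
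\begin{equation}\label{eq:minimax}
\cE_n(g):=\inf\ \sup_{\cM_s}\ \E\big[(\widehat g-\E[g(X_0)])^2\big]^{\frac12}.
\end{equation}
The infimum runs over the outputs $\widehat g$ of all algorithms whose expected cost is at most $n$ in every model of $\cM_s$. The complexity at accuracy $\varepsilon$ is the least $n$ with $\cE_n(g)\le\varepsilon$.

\begin{remark}
The law of the inner noise is unknown and may depend on $Y$ in any way. No weak error expansion is assumed. The nested, multilevel and adaptive schemes of~\cite{GJ,CFL,GH,CFLS} are algorithms in the above sense. Methods that use the structure of $\varphi$ or the values of $Y$, such as regression, quasi-Monte Carlo or preintegration~\cite{XW}, are not. Arithmetic operations are not counted.
\end{remark}

\subsection{Wavelets and trees}

For $j\ge0$, let $\cQ_j$ be the set of dyadic cubes of side $2^{-j}$. Fix an orthonormal tensor-product basis of compactly supported wavelets with $\lceil s\rceil+2$ continuous derivatives; see Meyer~\cite[Chap.~3]{Meyer}. Let $\psi_Q$ be the vector of basis functions attached to $Q\in\cQ_j$, the scaling function being included when $j=0$. It is supported in a closed concentric dilate $Q^*$ of $Q$ by a fixed factor, and $Q'\subseteq Q$ implies $Q'^*\subseteq Q^*$. Its derivatives of order $k\le\lceil s\rceil+2$ are $\OO(2^{jk}|Q|^{-1/2})$. For $j\ge1$ it is orthogonal to affine functions. For a locally integrable $u$, we write
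\[
u_Q:=\int u\psi_Q,\qquad u_j:=\sum_{Q\in\cQ_j}u_Q\cdot\psi_Q,\qquad S_ju:=\sum_{i\le j}u_i.
\]
Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,s,M,R$ and the basis, unless stated otherwise.

A scenario falls in $Q\in\cQ_j$ with probability $\OO(|Q|)$, and it takes about $4^j$ inner samples to locate it at that resolution. We therefore give $Q$ the \emph{price}
\[
\kappa(Q):=4^j|Q|.
\]
A \emph{tree} is a finite non-empty set $T\subseteq\bigcup_j\cQ_j$ that contains the parent of each of its cubes of level $j\ge1$. It may have several roots. Its price is $\kappa(T):=\sum_{Q\in T}\kappa(Q)$. A function is \emph{carried by} $T$ if it has the form $\sum_{Q\in T}v_Q\cdot\psi_Q$. For a finite wavelet sum $v$ and a bounded function $u$, define
\begin{equation}\label{eq:norms}
\|v\|_{\cT}:=\inf\sum_i\|v^{(i)}\|_{2}\,\kappa(T_i)^{\frac12},
\qquad
\|u\|_*:=\sup_T\bigg(\frac1{\kappa(T)}\sum_{Q\in T}|u_Q|^2\bigg)^{\frac12},
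\end{equation}
where the infimum is over finite decompositions $v=\sum_iv^{(i)}$ with $v^{(i)}$ carried by a tree $T_i$. By orthonormality, $\|u\|_*=\sup\{\int uv:\|v\|_\cT\le1\}$. Let $\|g\|_{-s}:=\sup\{\int gu:\|u\|_{C^s}\le1\}$, which is the $L^1$-norm when $s=0$. The quantity that governs the error is
\begin{equation}\label{eq:K}
K_s(g,t):=\inf_v\big(\|g-v\|_{-s}+t\|v\|_\cT\big),\qquad t>0,
\end{equation}
the infimum being over finite wavelet sums.

\begin{lemma}\label{lem:dual}
For every link $g$ and $t>0$,
\begin{equation}\label{eq:dual}
K_s(g,t)=\max\bigg\{\int gu:\ \|u\|_{C^s}\le1,\ \|u\|_*\le t\bigg\}.
\end{equation}
Moreover, with $b_j(g):=\sum_{Q\in\cQ_j}|g_Q|\kappa(Q)^{1/2}$,
\begin{equation}\label{eq:Klow}
K_s(g,t)\ge ct\sum_{j\le J}b_j(g)\qquad\text{whenever }t2^{J(1+s)}\le1.
\end{equation}
\end{lemma}

\begin{proof}
The ball $\{\|u\|_{C^s}\le1\}$ is convex and weak* compact in $L^\infty$. The function $\int(g-v)u+t\|v\|_\cT$ is affine and weak* continuous in $u$, and convex in $v$. By the minimax theorem of Fan~\cite{Fan}, we may exchange $\inf_v$ and $\max_u$. Since $\inf_v(t\|v\|_\cT-\int uv)$ equals $0$ if $\|u\|_*\le t$ and $-\infty$ otherwise, \eqref{eq:dual} follows. For \eqref{eq:Klow}, consider
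\begin{equation}\label{eq:test}
u=t\sum_{j\le J}\ \sum_{Q\in\cQ_j,\,g_Q\ne0}\kappa(Q)^{\frac12}\frac{g_Q}{|g_Q|}\cdot\psi_Q.
\end{equation}
It satisfies $\|u\|_*\le t$, $\|u\|_{C^s}\le Ct2^{J(1+s)}$ and $\int gu=t\sum_{j\le J}b_j(g)$.
\end{proof}

By the Cauchy--Schwarz inequality, $\sum_jb_j(v)\le\|v\|_\cT$ in any dimension. If $d=1$, the \emph{chain} made of $Q$ and its ancestors has price less than $2\kappa(Q)$. Splitting $v$ into its individual terms then gives
\begin{equation}\label{eq:d1}
\sum_jb_j(v)\le\|v\|_\cT\le\sqrt2\sum_jb_j(v)\qquad(d=1).
\end{equation}
For a function on $\R$, put $\Delta^2_yg(x):=g(x+y)-2g(x)+g(x-y)$ and
\[
[g]:=\int_0^1\|\Delta_y^2g\|_1\frac{\mathrm dy}{y^2},\qquad \|g\|_{B^1_{1,1}}:=\|g\|_1+[g].
\]
The wavelet characterisation of Besov spaces~\cite[Chap.~6]{Meyer} states that
\begin{equation}\label{eq:besov}
\|g\|_{B^1_{1,1}}\asymp\sum_jb_j(g),\qquad g\in L^1(\R).
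\end{equation}
Hence $K_0(g,n^{-1/2})$ is equivalent to \eqref{eq:intro} when $d=1$.

\section{Adaptive multilevel simulation on a tree}\label{sec:tree}

Let $v$ be carried by a tree $T$. Write $\kappa_j$ for the total price of $T\cap\cQ_j$, and
\[
O_j:=\bigcup_{Q\in T\cap\cQ_j}Q^*,\qquad
\Ent(T):=\sum_{j:\,\kappa_j>0}\frac{\kappa_j}{\kappa(T)}\ln\frac{\kappa(T)}{\kappa_j}.
\]
The sets $O_j$ decrease and are eventually empty, with $\dist(\cdot,\varnothing)=\infty$. The function $v_j$ vanishes outside $O_j$.

Given $Y$, let $\bar X_j$ be the mean of $4^j$ inner samples. For $j\ge1$, let $\bar X_j^{(1)},\dots,\bar X_j^{(4)}$ be the means of the four quarters of these samples. The level corrections are
\begin{equation}\label{eq:Gamma}
\Gamma_0:=S_0v(\bar X_0),\qquad
\Gamma_j:=S_jv(\bar X_j)-\frac14\sum_{k=1}^4S_{j-1}v(\bar X_j^{(k)}),\quad j\ge1.
\end{equation}
Thus the link and the loss are refined together. Before each level, we test whether the scenario is still close to the tree. If it is not, we discard it with probability $7/8$ and reweight it otherwise. The test at level $j$ is a majority vote among $r_j$ trials, where
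\begin{equation}\label{eq:r}
r_j:=\lceil\ln(1/\pi_j)\rceil,\qquad \pi_j:=\frac1{10}\sum_{i\le j}\Big(\frac9{10}\Big)^{j-i}\frac{\kappa_i}{\kappa(T)}.
\end{equation}
Note that $\sum_j\pi_j=1$. Algorithm~\ref{alg} describes the procedure.

\begin{algorithm}[ht]
\caption{Unbiased simulation of $v(X_0)$ for $v$ carried by $T$}\label{alg}
\begin{algorithmic}[1]
\State Take a new scenario $Y$, and set $W\gets1$, $\Xi\gets0$
\For{$j=0,1,2,\dots$}
\State Simulate $r_j$ means, each of $\lceil400M^2\rceil4^j$ fresh inner samples
\If{at least half of them are at distance more than $2\cdot2^{-j}$ from $O_j$}
\State With probability $7/8$, \Return $\Xi$; otherwise set $W\gets8W$
\EndIf
\State Simulate $\Gamma_j$ with fresh inner samples, and set $\Xi\gets\Xi+W\Gamma_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:tree}
In every model of $\cM_0$, the output of Algorithm~\ref{alg} satisfies
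\[
\E[\Xi\,|\,Y]=v(X_0),\qquad\E[\Xi^2]\le C\|v\|_2^2,\qquad\E[\Cost]\le C\kappa(T)\big(1+\Ent(T)\big).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\section{Optimal nested simulation}\label{sec:opt}

\subsection{Information analysis}\label{sec:info}

Let $\gamma_j$ be the density of $\mathcal N(0,4^{-j}I_d)$. Fix smooth compactly supported functions $\zeta,\eta$ with $\int\eta=1$. For a bounded function $u$, set
\[
f^u:=\gamma_0+\zeta u-\bar u\eta,\qquad \bar u:=\int\zeta u.
\]
If $|f^u/\gamma_0-1|\le\frac12$, then $f^u$ is a density. We then consider the Gaussian model where $Y$ has density $f^u$, $Z\sim\mathcal N(0,I_d)$ and $\varphi(y,z)=y+z$. Let $\P^u$ be the law of the seed and observations of a given algorithm in this model. The next result is the converse of Proposition~\ref{prop:tree}. Up to a constant, no sampling rule gathers more information per inner sample than the best ratio offered by a tree in \eqref{eq:norms}.

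\begin{proposition}\label{prop:info}
Suppose that $|f^u/\gamma_0-1|\le\frac12$. For every algorithm with finite expected cost under $\P^0$ and $\P^u$, the Kullback--Leibler divergence satisfies
\[
\KL(\P^0\,\|\,\P^u)\le C\|u\|_*^2\,\E^0[\Cost],
\]
where $C$ depends only on $d$, $\zeta$, $\eta$ and the basis.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

We combine this with Le Cam's \emph{two-point bound}. If the divergence between two models is at most $\frac12$, their total variation distance is at most $\frac12$ by Pinsker's inequality. If their targets differ by $\Delta$, any estimate is then off by at least $\Delta/2$ with probability at least $\frac14$ in one of them. Its worst-case $L^2$-error is thus at least $\Delta/4$.

\subsection{Complexity analysis}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $s\ge0$. Set $\Lambda_n=1$ if $d=1$, and $\Lambda_n=1+\ln\ln n$ if $d\ge2$. For every link $g$ and every $n\ge3$, the minimax error \eqref{eq:minimax} over $\cM_s$ satisfies
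\[
c\,K_s(g,n^{-\frac12})\le\cE_n(g)\le C\Lambda_n^{\frac12}K_s(g,n^{-\frac12}).
\]
The constants depend neither on $g$ nor on $n$.
\end{theorem}

\begin{proof}
Put $t=n^{-1/2}$.

\step{Step 1. Lower bound.}
Choose $\zeta=1$ and $\eta=0$ on $[-R,R]^d$, and let $u$ attain the maximum in \eqref{eq:dual}. For a small enough constant $c_0$, we have $|f^{c_0u}/\gamma_0-1|\le\frac12$, and the Gaussian models with densities $\gamma_0$ and $f^{c_0u}$ lie in $\cM_s$. By Proposition~\ref{prop:info}, their divergence is at most $Cc_0^2t^2n\le\frac12$. Their targets differ by $c_0\int gu=c_0K_s(g,t)$, and the two-point bound applies.

\step{Step 2. Reduction to trees of small entropy.}
Let $v=\sum_iv^{(i)}$ with $v^{(i)}$ carried by $T_i$, and put $A=\sum_i\|v^{(i)}\|_2\kappa(T_i)^{1/2}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\cE_n(g)\le C\big(\|g-v\|_{-s}+\Lambda_n^{\frac12}tA\big).
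\end{equation}
If $d=1$, we split $v$ along chains as in \eqref{eq:d1}, which multiplies $A$ by at most $\sqrt2$. The prices along a chain are geometric, so its entropy is bounded.

If $d\ge2$, we cut every tree after level $J=\lceil\log_2(1/t)\rceil$. The function $v^{(i)}-S_Jv^{(i)}$ is supported in a set of measure at most $C4^{-J}\kappa(T_i)$. By the Cauchy--Schwarz inequality, the cut changes $v$ by at most $CtA$ in $L^1$. It does not increase $A$, and the new trees have entropy at most $\ln(J+1)$. In both cases we may thus assume that $1+\Ent(T_i)\le C\Lambda_n$.

\step{Step 3. Upper bound.}
For each non-zero $v^{(i)}$, run Algorithm~\ref{alg} independently a Poisson number of times with mean
\[
n_i=\frac{cn}{\Lambda_nA}\|v^{(i)}\|_2\,\kappa(T_i)^{-\frac12},
\]
and divide the sum of the outputs by $n_i$. Add the results over $i$. By Proposition~\ref{prop:tree}, the expected cost is at most $n$ for $c$ small, the mean is $\E[v(X_0)]$, and the variance is at most $C\sum_i\|v^{(i)}\|_2^2/n_i\le C\Lambda_nA^2/n$. The bias is $|\int(g-v)f|\le M\|g-v\|_{-s}$. This proves \eqref{eq:goal}.
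\end{proof}

For a real-valued loss, we can now say exactly when nesting costs only a constant factor.

\begin{theorem}\label{thm:canonical}
Let $d=1$, $s\ge0$, and let $g$ be a link. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item The complexity over $\cM_s$ is $\OO(\varepsilon^{-2})$.
\item $g\in B^1_{1,1}$, that is, $\int_0^1\|\Delta_y^2g\|_1\,y^{-2}\,\mathrm dy<\infty$.
\item Some algorithm using one scenario returns $\Xi$ with $\E[\Xi\,|\,Y]=g(X_0)$, and has second moment and expected cost bounded over $\cM_s$.
\end{enumerate}
In {\rm(iii)}, one can achieve $\E[\Xi^2]\le C\|g\|_{B^1_{1,1}}^2$ and $\E[\Cost]\le C$.
\end{theorem}

\begin{proof}
Averaging independent copies shows that (iii) implies (i). Under (i), Theorem~\ref{thm:main} and \eqref{eq:Klow} bound $\sum_{j\le J}b_j(g)$ uniformly in $J$, which gives (ii) by \eqref{eq:besov}.

Assume (ii) with $g\neq0$, and let $B=\sum_jb_j(g)$. The wavelet series of $g$ converges absolutely and uniformly. The numbers $p_Q=|g_Q|\kappa(Q)^{-1/2}/B$ sum to at most $1$, because $\kappa(Q)\ge1$. Select $Q$ with probability $p_Q$, run Algorithm~\ref{alg} for $g_Q\cdot\psi_Q$ on the chain of $Q$, and divide the output by $p_Q$. Return $0$ if no cube is selected. By Proposition~\ref{prop:tree}, the second moment is at most $C\sum_Q|g_Q|^2/p_Q=CB^2$, the expected cost is at most $C\sum_Qp_Q\kappa(Q)=C$, and the conditional mean is $g(X_0)$.
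\end{proof}

The formula also identifies the slower polynomial rates, and it shows that no probability of a bounded non-null event has canonical cost.

\begin{corollary}\label{cor}
Let $s=0$.
\begin{enumerate}[\rm(i)]
\item If $d=1$ and $\beta\in(0,1)$, a link $g$ has complexity $\OO(\varepsilon^{-2/\beta})$ if and only if $\|g(\cdot+y)-g\|_1=\OO(|y|^\beta)$.
\item For any $d$ and any Borel set $E\subseteq[-R,R]^d$ of positive measure, $\cE_n(\1_E)\ge c_En^{-1/2}\ln n$ for some $c_E>0$ and all large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $\|v'\|_1\le C\|v\|_\cT$, we have $\|g(\cdot+y)-g\|_1\le CK_0(g,|y|)$. Conversely, wavelets have mean zero, so the stated modulus gives $b_j(g)=\OO(2^{j(1-\beta)})$. As $\|g_j\|_1\le C2^{-j}b_j(g)$, taking $v=S_Jg$ with $2^{-J}\asymp t$ yields $K_0(g,t)=\OO(t^\beta)$.

(ii) Take differences along the first coordinate $e_1$, and let the constants depend on $E$. For $y\in(0,1]$, $\lceil3R/y\rceil$ translations by $ye_1$ move $E$ off itself. Hence $\|\1_E(\cdot+ye_1)-\1_E\|_1\ge cy$. For an indicator, the second difference dominates the first in absolute value. If $\|\1_E-v\|_1\le t^{1/2}$, it follows that
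\[
[v]\ge\int_0^1(cy-4t^{\frac12})^+\frac{\mathrm dy}{y^2}\ge c\ln(1/t)
\]
for small $t$. On the other hand, $\|\Delta_y^2\psi_Q\|_1\le C|Q|^{1/2}\min(1,4^jy^2)$ for $Q\in\cQ_j$, so that $[v]\le C\sum_jb_j(v)\le C\|v\|_\cT$. Therefore $K_0(\1_E,t)\ge\min(t^{1/2},ct\ln(1/t))$.
\end{proof}

\begin{remark}
The chain of a cube of level $j\ge1$ has a price of the order $2^j$ if $d=1$, $j$ if $d=2$, and $1$ if $d\ge3$. Only for $d=1$ is this comparable to the price of the cube itself. In higher dimensions, screening the scenarios at coarse levels is a leading expense, which nearby cubes can share. This is why \eqref{eq:norms} involves trees.
\end{remark}

\section{Distortion risk measures}\label{sec:risk}

Let $d=1$ and fix $a\in(0,\frac12)$. Let $\mu$ be a probability measure on $[0,1]$ whose restrictions to $[0,a)$ and $(1-a,1]$ are multiples, possibly zero, of Lebesgue measure. It is arbitrary on $[a,1-a]$. Its distribution function $D$, continued affinely outside $[0,1]$, is the \emph{distortion} of the risk measure
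\[
\rho_D(X_0):=\int_0^1\VaR_p(X_0)\,\mu(\mathrm dp).
\]
Here $\VaR_p(X_0)=F^{-1}(p)$, where $F$ is the distribution function of $X_0$. This functional is nonlinear in the law of $X_0$, and the places where it needs fine resolution are unknown quantiles.

\subsection{Complexity analysis}

\begin{assumption}\label{asp:risk}
Assumption~\ref{asp} holds with $d=1$ and $s\ge1$. Moreover, $\E[X_0^2]\le M$, and $f(x)\ge1/M$ whenever $a/4\le F(x)\le1-a/4$.
\end{assumption}

Define $\cE_n(\rho_D)$ as in \eqref{eq:minimax}, over the models satisfying Assumption~\ref{asp:risk}. The constants and the threshold for $M$ may now also depend on $a$.

\begin{theorem}\label{thm:risk}
Let $\delta_n=n^{-1/(2+2s)}$. There is $n_0$ such that, for all $n\ge n_0$ and all distortions $D$ as above,
\[
\cE_n(\rho_D)\asymp\frac{P_n(D)}{\sqrt n},\qquad\text{where }P_n(D):=1+\int_{\delta_n}^1\|\Delta_y^2D\|_1\frac{\mathrm dy}{y^2}.
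\]
Neither $n_0$ nor the constants depend on $D$. In particular, the complexity of $\rho_D$ is $\OO(\varepsilon^{-2})$ if and only if $[D]<\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{Financial case studies}

We evaluate $P_n(D)$ in four cases. All confidence levels below lie in $[a,1-a]$.

\paragraph{Expected shortfall.}
Here $D(p)=(p-\alpha)^+/(1-\alpha)$ and $\|\Delta_y^2D\|_1=y^2/(1-\alpha)$. The complexity is of the order $\varepsilon^{-2}$. The same holds for every convex $D$ in our class, that is, for every coherent $\rho_D$, since then $\|\Delta_y^2D\|_1\le y^2/a$.

\paragraph{Value-at-risk.}
Here $D=\1_{[\alpha,\infty)}$ and $\|\Delta_y^2D\|_1=2y$, so that $P_n(D)\asymp\ln n$. The complexity is of the order $\varepsilon^{-2}|\ln\varepsilon|^2$, the rate that~\cite{GH} attain for loss probabilities. Every distortion satisfies $\|\Delta_y^2D\|_1\le Cy$, so none is harder than the VaR.

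\paragraph{Range value-at-risk.}
If $\mu$ is uniform on $[\alpha,\alpha+w]$, then $\|\Delta_y^2D\|_1\asymp\min(y^2/w,y)$. Uniformly in $w$,
\[
\cE_n(\rho_D)\asymp n^{-\frac12}\Big(1+\ln\frac1{w\vee\delta_n}\Big).
\]
Averaging the VaR over a window of fixed width thus restores the canonical rate, at a price that is logarithmic in the width.

\paragraph{Intermediate complexities.}
Let $\beta>0$ and $w\le\mathrm e^{-1-\beta}$. Set $D(\alpha+y)=(\ln w/\ln y)^\beta$ for $0<y\le w$, with $D=0$ to the left and $D=1$ to the right. This distortion is absolutely continuous, and concave on $[\alpha,\infty)$. The function $\Delta_y^2D$ has integral zero and can be positive only within distance $y$ of $\alpha$. On $(\alpha-y,\alpha)$ it equals $D(\cdot+y)$. Hence $\|\Delta_y^2D\|_1\asymp yD(\alpha+y)$. With constants depending on $\beta$ and $w$, the complexity is of the order
\[
\varepsilon^{-2}|\ln\varepsilon|^{2-2\beta}\ \text{ if }\beta<1,\qquad
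\varepsilon^{-2}(\ln|\ln\varepsilon|)^2\ \text{ if }\beta=1,\qquad
\varepsilon^{-2}\ \text{ if }\beta>1.
\]

\section{Conclusion}

Under Assumption~\ref{asp}, and for algorithms that see only cash flows, one $K$-functional gives the order of the minimax error of every compactly supported integrable function of a real-valued nested loss. The gap to exact simulation can be closed precisely on $B^1_{1,1}$. Under Assumption~\ref{asp:risk}, the same criterion applies to distortions that are affine in the tails. The ES meets it and the VaR does not.

Some questions remain. For $d\ge2$ we have not removed the factor $(\ln\ln n)^{1/2}$. It comes from keeping a scenario alive through many consecutive tests, and it may be intrinsic. Losses without a bounded density and heavier-tailed cash flows are not covered. Finally, the constants in Algorithm~\ref{alg} were chosen to simplify the proofs, and we make no claim about its practical performance.

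\appendix

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

We may suppose that the tests, coins and corrections of all levels are simulated in advance. They are independent given $Y$. Write $x=X_0$ and $\|\cdot\|_Y$ for the conditional $L^2$-norm. Let $W_j$ be the weight after the test of level $j$, set to $0$ if the algorithm has stopped, and let $W_{-1}=1$. Then $\Xi=\sum_jW_j\Gamma_j$. Define
\[
j_0:=\min\{j:\dist(x,O_j)>2^{-j}\},\qquad j_1:=\min\{j:\dist(x,O_j)>3\cdot2^{-j}\}.
\]

\step{Step 1. The tests.}
By Chebyshev's inequality, each trial of level $j$ is farther than $2^{-j}$ from $x$ with conditional probability at most $1/400$. This happens to at least half of the trials with probability at most $2^{r_j}400^{-r_j/2}=10^{-r_j}$. Let $e_j$ be the conditional probability that the condition in line~4 holds. Since the $O_j$ decrease and $10^{-r_j}\le\pi_j\le\frac1{10}$,
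\begin{equation}\label{eq:e}
e_j\le\pi_j\quad\text{for }j<j_0,\qquad e_j\ge\tfrac9{10}\quad\text{for }j\ge j_1.
\end{equation}
Given $Y$, $(W_j)$ is a nonnegative martingale of mean $1$, independent of $(\Gamma_j)$. As $\sum_j\pi_j=1$,
\begin{equation}\label{eq:omega}
\omega_j:=\E[W_j^2\,|\,Y]=\prod_{i\le j}(1+7e_i)\le C8^{(j-j_0)^+}.
\end{equation}

\step{Step 2. The cost.}
From level $j_1$ on, each test is survived with probability at most $1-\frac9{10}\cdot\frac78<\frac9{40}$. Level $j$ is thus reached with conditional probability at most $(9/40)^{(j-j_1)^+}$. Since $f\le M$,
\[
\P[j_1>i]\le\P[\dist(X_0,O_i)\le3\cdot2^{-i}]\le C4^{-i}\kappa_i.
\]
Using also $\kappa_0\ge1$ for the event $\{j_1=0\}$, we get
\[
4^j\,\P[\text{level $j$ is reached}]\le C\sum_{i\le j}\Big(\frac9{10}\Big)^{j-i}\kappa_i\le C\kappa(T)\pi_j.
\]
Level $j$ costs at most $Cr_j4^j$, so $\E[\Cost]\le C\kappa(T)\sum_j\pi_j(1+\ln(1/\pi_j))$. By \eqref{eq:r}, $\pi$ is the law of the sum of a variable with law $(\kappa_i/\kappa(T))_i$ and an independent geometric variable. Its entropy is therefore at most $\Ent(T)+C$. This proves the cost bound.

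\step{Step 3. The corrections.}
Let $v^\sharp$ denote the Hardy--Littlewood maximal function of $v$, so that $\|v^\sharp\|_2\le C\|v\|_2$. The kernel of the projection $S_j$ vanishes at distance more than $C2^{-j}$ from the diagonal, and its derivatives of order $k\le2$ are $\OO(2^{j(d+k)})$. Hence
\begin{equation}\label{eq:max}
|\nabla^kS_jv(z)|\le C2^{jk}(1+2^j|z-x|)^d\,v^\sharp(x),\qquad z\in\R^d,\ k\le2.
\end{equation}
The same bound applies to $v_j=S_jv_j$, with $v_j^\sharp$ in place of $v^\sharp$.

Put $\varrho_0=|\bar X_0-x|$, and $\varrho_j=\max_k|\bar X_j^{(k)}-x|$ for $j\ge1$. Assumption~\ref{asp}(ii) and the Marcinkiewicz--Zygmund inequality give $\|(1+2^j\varrho_j)^{d+2}\|_Y\le C$. Since $\bar X_j$ is the average of the $\bar X_j^{(k)}$, every $C^2$-function $h$ satisfies
\begin{equation}\label{eq:anti}
\bigg|h(\bar X_j)-\frac14\sum_kh(\bar X_j^{(k)})\bigg|\le C\varrho_j^2\sup_{|z-x|\le\varrho_j}|\nabla^2h(z)|.
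\end{equation}
Apply this to $h=v_i$ for each $i<j$, and bound $v_j(\bar X_j)$ directly by \eqref{eq:max}. We obtain $\|\Gamma_j\|_Y\le C\sum_{i\le j}4^{i-j}v_i^\sharp(x)$. Young's inequality and $f\le M$ then yield
\begin{equation}\label{eq:square}
\sum_j\E[\Gamma_j^2]\le C\sum_i\|v_i\|_2^2=C\|v\|_2^2.
\end{equation}

Now let $j>j_0$ and $i\in\{j-1,j\}$. The function $S_iv-S_{j_0}v$ is supported in $O_{j_0}$, so it vanishes where $|z-x|\le2^{-j_0}$. Elsewhere, $1\le4^{j_0-j}(2^j|z-x|)^2$. Thus \eqref{eq:max} gives
\[
|(S_iv-S_{j_0}v)(z)|\le C4^{j_0-j}(1+2^j|z-x|)^{d+2}\,v^\sharp(x).
\]
Combining this with \eqref{eq:anti} for $h=S_{j_0}v$, we find
\begin{equation}\label{eq:tail}
\|\Gamma_j\|_Y\le C4^{j_0-j}v^\sharp(x),\qquad j>j_0.
\end{equation}

\step{Step 4. Mean and second moment.}
Let $\beta_j=\E[\Gamma_j\,|\,Y]$. The sum $\sum_{i\le j}\beta_i=\E[S_jv(\bar X_j)\,|\,Y]$ is at most $Cv^\sharp(x)$ in absolute value, by \eqref{eq:max}. It tends to $v(x)$, because $S_jv=v$ for large $j$ and $v$ is bounded and continuous. By \eqref{eq:tail}, $\sum_j\E[|W_j\Gamma_j|\,|\,Y]<\infty$. Hence $\E[\Xi\,|\,Y]=v(x)$, and the tails $B_j=\sum_{i\ge j}\beta_i$ satisfy $|B_j|\le C4^{-(j-j_0)^+}v^\sharp(x)$. Summation by parts gives
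\[
\Xi=B_0+\sum_j(W_j-W_{j-1})B_j+\sum_jW_j(\Gamma_j-\beta_j).
\]
All these terms are conditionally orthogonal. By \eqref{eq:omega} and \eqref{eq:tail},
\begin{align*}
\E[\Xi^2\,|\,Y]&\le B_0^2+\sum_j(\omega_j-\omega_{j-1})B_j^2+\sum_j\omega_j\|\Gamma_j\|_Y^2\\
&\le Cv^\sharp(x)^2\Big(\omega_{j_0}+\sum_{j>j_0}8^{j-j_0}16^{j_0-j}\Big)+C\sum_{j\le j_0}\|\Gamma_j\|_Y^2.
\end{align*}
Taking expectations and using \eqref{eq:square} yields $\E[\Xi^2]\le C\|v\|_2^2$.\qed

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

All expectations refer to the model with density $\gamma_0$. Steps 1--4 concern a single scenario. Let $\cF_k$ be generated by its first $k$ cash flows and by a $\sigma$-field independent of the scenario and its cash flows. Let $\tau$ be an integrable stopping time of $(\cF_k)$. Set
\[
\chi:=\zeta/\gamma_0,\qquad N_k:=\E[(\chi u)(X_0)\,|\,\cF_k],\qquad L_k:=\E[(f^u/\gamma_0)(X_0)-1\,|\,\cF_k].
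\]
These are bounded martingales, with $N_0=\bar u$ and $L_0=0$. We show that
\begin{equation}\label{eq:one}
\E[L_\tau^2]\le C\|u\|_*^2\,\E[\tau].
\end{equation}

\step{Step 1. Information gained at one level.}
Let $k_j=4^j-1$. Given $\cF_{k_j}$, $X_0$ has law $\mathcal N(m_j,4^{-j}I_d)$, where $m_j$ is the posterior mean, and $m_{j+1}$ has law $\mathcal N(m_j,\frac344^{-j}I_d)$. We repeatedly use that
\begin{equation}\label{eq:gauss}
\text{the density of $\mathcal N(0,\sigma^2I_d)$ is at most $2^d\gamma_{j-1}$ if }4^{-j}\le\sigma^2\le4^{1-j}.
\end{equation}
Define nonnegative $U_i$ and $A_{ij}$ by
\[
U_i^2:=\sum_{Q\in\cQ_i}\frac{|u_Q|^2}{|Q|}\1_{Q^*},\qquad A_{ij}^2:=\int U_i(x)^2\gamma_{j-1}(x-m_j)\,\mathrm dx.
\]
We have $\chi u=\sum_i\chi u_i$ in $L^2$. Let $\sigma_{ij}^2$ be the variance of $\E[(\chi u_i)(X_0)\,|\,\cF_{k_{j+1}}]$ given $\cF_{k_j}$.

Suppose first that $i\le j$. Since $|\nabla(\chi u_i)|\le C2^iU_i$, Jensen's inequality and the Gaussian Poincar\'e inequality give
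\[
\sigma_{ij}^2\le\Var[(\chi u_i)(X_0)\,|\,\cF_{k_j}]\le C4^{i-j}A_{ij}^2.
\]

Suppose now that $i>j$, and let $Q\in\cQ_i$ and $m\in\R^d$. On $Q^*$, the second derivatives of $\chi\gamma_{j+1}(\cdot-m)$ are at most $C4^j\inf_Q\gamma_j(\cdot-m)$. As $\psi_Q$ is orthogonal to affine functions,
\[
\bigg|\int\chi u_i\,\gamma_{j+1}(\cdot-m)\bigg|\le C4^{j-i}\sum_{Q\in\cQ_i}|u_Q||Q|^{\frac12}\inf_Q\gamma_j(\cdot-m)\le C4^{j-i}\int U_i\,\gamma_j(\cdot-m).
\]
We square, apply Jensen's inequality, and average over $m=m_{j+1}$ using \eqref{eq:gauss}. This gives $\sigma_{ij}^2\le C16^{j-i}A_{ij}^2$.

By Minkowski's inequality and the Cauchy--Schwarz inequality with weights $2^{-|i-j|}$,
\begin{equation}\label{eq:level}
\Var[N_{k_{j+1}}\,|\,\cF_{k_j}]\le C\sum_{i\le j}2^{i-j}A_{ij}^2+C\sum_{i>j}8^{j-i}A_{ij}^2.
\end{equation}

\step{Step 2. Survival densities.}
Let
\[
w_j(x):=\E[\1_{\{\tau>k_j\}}\gamma_{j-1}(x-m_j)].
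\]
This is the density of $X_0+\sqrt3\,2^{-j}G$ on the event $\{\tau>k_j\}$, where $G$ is an independent standard Gaussian vector. Let $j'\ge j$. Then $\{\tau>k_{j'}\}\subseteq\{\tau>k_j\}$. Given $\cF_{k_j}$, the vector $X_0+\sqrt3\,2^{-j'}G$ is Gaussian with mean $m_j$ and a variance as in \eqref{eq:gauss}. Hence $w_{j'}\le2^dw_j$. The functions $\bar w_j:=\sup_{j'\ge j}w_{j'}$ are therefore nonincreasing in $j$, and $w_j\le\bar w_j\le2^dw_j$.

Rounding $\tau$ up to the nearest $k_j$ can only increase $\E[(N_\tau-\bar u)^2]$. Orthogonality of the martingale increments and \eqref{eq:level} then give
\begin{align}
\E[(N_\tau-\bar u)^2]&\le\sum_j\E\big[\1_{\{\tau>k_j\}}\Var[N_{k_{j+1}}\,|\,\cF_{k_j}]\big]\nonumber\\
&\le C\sum_i\int U_i^2\Big(\sum_{j\ge i}2^{i-j}w_j+\sum_{j<i}8^{j-i}w_j\Big)\le C\sum_Qp_Q|u_Q|^2,\label{eq:plan}
\end{align}
where
\[
p_Q:=\sum_{l\ge0}8^{-l}\sup_{Q^*}\bar w_{(i-l)^+},\qquad Q\in\cQ_i.
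\]

\step{Step 3. From the stopping time to trees.}
If $Q'$ is a child of $Q$, then $p_{Q'}\le p_Q$. For each $\lambda>0$, the set $\{Q:p_Q>\lambda\}$ is thus empty or an increasing union of trees. Apply the definition \eqref{eq:norms} to these sets and integrate over $\lambda$. We obtain
\[
\sum_Qp_Q|u_Q|^2\le\|u\|_*^2\sum_Qp_Q\kappa(Q).
\]
For $0\le j\le i$, we have $\sum_{Q\in\cQ_i}|Q|\sup_{Q^*}\gamma_{j-1}(\cdot-m)\le C$ uniformly in $m$. Consequently $\sum_{Q\in\cQ_i}|Q|\sup_{Q^*}\bar w_j\le C\,\P[\tau\ge4^j]$, and
\[
\sum_Qp_Q\kappa(Q)\le C\sum_{i,l\ge0}4^i8^{-l}\,\P[\tau\ge4^{(i-l)^+}]\le C\sum_j4^j\,\P[\tau\ge4^j]\le C\,\E[\tau].
\]
With \eqref{eq:plan}, this shows that $\E[(N_\tau-\bar u)^2]\le C\|u\|_*^2\,\E[\tau]$.

\step{Step 4. The mass correction.}
The cubes $Q$ of level at most $i$ such that $Q^*$ meets the support of $\zeta$ form a tree of price at most $C4^i$. Since $\|\zeta_i\|_2\le C4^{-i}$,
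\[
|\bar u|\le\sum_Q|\zeta_Q||u_Q|\le C\sum_i4^{-i}2^i\|u\|_*\le C\|u\|_*.
\]
Now $L_\tau=(N_\tau-\bar u)-\bar u\big(\E[(\eta/\gamma_0)(X_0)\,|\,\cF_\tau]-1\big)$. The last factor is bounded and vanishes when $\tau=0$. Since $\P[\tau\ge1]\le\E[\tau]$, \eqref{eq:one} follows.

\step{Step 5. Arbitrary algorithms.}
Simulate all cash flows in advance, and let $\tau_i$ be the number of those of scenario $i$ that the algorithm observes. The event $\{\tau_i>k\}$ is determined by the first $k$ cash flows of this scenario, the cash flows of the other scenarios and the seed. Hence \eqref{eq:one} applies to $\tau_i$ and to the martingale $L^{(i)}$ of scenario $i$.

The decision rules are the same in both models, so $\mathrm d\P^u/\mathrm d\P^0=\prod_i(1+L^{(i)}_{\tau_i})$. We have $|L^{(i)}_{\tau_i}|\le\frac12\1_{\{\tau_i\ge1\}}$, which allows us to exchange sums and expectations. By optional stopping, $\E[L^{(i)}_{\tau_i}]=0$. As $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$,
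\[
\KL(\P^0\,\|\,\P^u)\le\sum_i\E[(L^{(i)}_{\tau_i})^2]\le C\|u\|_*^2\sum_i\E[\tau_i].
\]
The last sum is the expected cost.\qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Write $t=n^{-1/2}$ and $\delta=\delta_n$, so that $\delta^{1+s}=t$ and $\delta\ge n^{-1/4}$. Take $n$ large enough for $\delta\le a/4$. Let $\mathcal G$ be the set of distribution functions allowed by Assumption~\ref{asp:risk}, and regard $\rho_D$ as a function on $\mathcal G$. With $R=3\sqrt{M/a}$, every $F\in\mathcal G$ satisfies $F(-R)<a/4$ and $F(R)>1-a/4$.

\step{Step 1. Smoothing the distortion.}
Let $k$ be a smooth even function supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $k_\delta=\delta^{-1}k(\cdot/\delta)$ and $D_\delta=D*k_\delta$. Outside $[a/2,1-a/2]$, $D_\delta$ coincides with $D$ and is affine on each side. Since $D$ is monotone with slopes at most $1/a$ in the tails,
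\begin{equation}\label{eq:Ddelta}
\|D_\delta'\|_{L^1(0,1)}\le C,\qquad\|D_\delta-D\|_1\le C\delta,\qquad\|D_\delta''\|_1\le C/\delta.
\end{equation}
We use $\|\Delta_y^2D_\delta\|_1\le Cy^2/\delta$ for $y<\delta$, and $\|\Delta_y^2(D_\delta-D)\|_1\le C\delta$ for $y\ge\delta$. This gives
\begin{equation}\label{eq:P}
1+[D_\delta]\asymp P_n(D).
\end{equation}
Set $\rho_{D_\delta}(F)=\int_0^1F^{-1}\mathrm dD_\delta$. Let $q$ be the product of $F^{-1}$ with a fixed smooth cut-off that is supported in $(a/4,1-a/4)$ and equals $1$ on $[a/2,1-a/2]$. From $(F^{-1})'=1/f(F^{-1})$ we get $\|q\|_{C^{s+1}}\le C$. Therefore
\begin{equation}\label{eq:bias}
|\rho_D(F)-\rho_{D_\delta}(F)|=\bigg|\int(q-q*k_\delta)\,\mathrm dD\bigg|\le C\delta^{1+s}=Ct,\qquad F\in\mathcal G.
\end{equation}

\step{Step 2. Linearisation.}
For $G\in\mathcal G$, define $g^G(x)=\int_0^xD_\delta'(G(z))\,\mathrm dz$. This function has variation at most $C$ on $[-R,R]$, and is affine with bounded slope on each side of that interval. For $F\in\mathcal G$, Fubini's theorem gives
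\begin{align*}
\mathcal R(F,G)&:=\rho_{D_\delta}(F)-\rho_{D_\delta}(G)-\int g^G\,\mathrm d(F-G)\\
&\phantom{:}=-\int_{-R}^R\big(D_\delta(F)-D_\delta(G)-D_\delta'(G)(F-G)\big)\,\mathrm dx.
\end{align*}
In particular, $|\mathcal R(F,G)|\le C$. Let $e=\sup_{[-R,R]}|F-G|$. The integrand is at most $e\int_{|p-F(x)|\le e}|D_\delta''(p)|\,\mathrm dp$ in absolute value. If $e\le a/4$ and $D_\delta''(p)\ne0$, the set $\{x:|p-F(x)|\le e\}$ has length at most $2Me$. By \eqref{eq:Ddelta},
\begin{equation}\label{eq:rem}
|\mathcal R(F,G)|\le Ce^2/\delta\qquad\text{if }e\le a/4.
\end{equation}

\step{Step 3. The seminorm of the linearisation.}
We claim that
\begin{equation}\label{eq:comp}
1+[g^G]\asymp P_n(D),\qquad G\in\mathcal G.
\end{equation}
Let $I=\{x:a/3\le G(x)\le1-a/3\}$ and $y\le y_0:=a/(12M)$. Then $\Delta_y^2g^G$ vanishes outside $I$. For $x\in I$, the density $G'$ is Lipschitz and lies in $[1/M,M]$ on $[x-y,x+y]$, and
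\[
g^G(x\pm y)-g^G(x)=\int_{G(x)}^{G(x\pm y)}\frac{D_\delta'(p)}{G'(G^{-1}(p))}\,\mathrm dp.
\]
Replace the denominator by $G'(x)$, and then the upper limit by $G(x)\pm yG'(x)$. The two errors are at most
\[
Cy\int_{|p-G(x)|\le My}|D_\delta'(p)|\,\mathrm dp\qquad\text{and}\qquad C\int_{|p-G(x\pm y)|\le My^2}|D_\delta'(p)|\,\mathrm dp.
\]
By \eqref{eq:Ddelta}, each has integral $\OO(y^2)$ over $x\in I$. What remains of $\Delta_y^2g^G(x)$ is $\Delta^2_{yG'(x)}D_\delta(G(x))/G'(x)$. The substitution $z=yG'(x)$ yields
\[
\int_0^{y_0}\|\Delta_y^2g^G\|_1\frac{\mathrm dy}{y^2}=\int_I\int_0^{y_0G'(x)}|\Delta_z^2D_\delta(G(x))|\frac{\mathrm dz}{z^2}\,\mathrm dx+\OO(1).
\]
Steps larger than a constant contribute $\OO(1)$ to both $[g^G]$ and $[D_\delta]$. For $z\le y_0/M$, $\Delta_z^2D_\delta$ vanishes outside $G(I)$. The change of variable $p=G(x)$ and \eqref{eq:P} now give \eqref{eq:comp}.

\step{Step 4. Functions that are affine in the tails.}
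Fix a smooth compactly supported $\zeta_0$ equal to $1$ on $[-R-1,R+1]$. Let $g$ be either some $g^G$ or some $\1_{(-\infty,x]}$ with $|x|\le R$. Then $\zeta_0g$ is a link, for a larger fixed support. The rest $h=(1-\zeta_0)g$ has bounded first and second derivatives, and $h''$ is supported in a fixed compact set. In particular, $[h]\le C$.

The term $\E[h(X_0)]$ is handled as in~\cite{BG}. Define $\Gamma_j$ by \eqref{eq:Gamma} with every $S_jv$ replaced by $h$. Then $\E[\Gamma_j^2]\le C16^{-j}$, by \eqref{eq:anti} for $j\ge1$ and by $\E[X_0^2]\le M$ for $j=0$. Take an independent $\ell$ with $\P[\ell\ge j]=8^{-j}$. The estimator $\sum_{j\le\ell}8^j\Gamma_j$ is unbiased, with bounded second moment and expected cost.

Two consequences follow, for any large budget $n'$. By Theorem~\ref{thm:canonical} and \eqref{eq:comp}, $\E[g^G(X_0)]$ can be estimated with $L^2$-error at most $CP_n(D)/\sqrt{n'}$. Next, for $g=\1_{(-\infty,x]}$ we have $b_j(\zeta_0g)\le C$ for all $j$. Taking $v=S_J(\zeta_0g)$ with $4^J\asymp n'$ in \eqref{eq:K}, Theorem~\ref{thm:main} shows that $F(x)$ can be estimated with $L^2$-error at most $C\ln(n')/\sqrt{n'}$.

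\step{Step 5. Upper bound.}
Spend half of the budget on a pilot. On a grid of $[-R,R]$ with mesh of the order $n^{-1/5}$, estimate each value of $F$ by the median of $\lceil C\ln n\rceil$ independent estimates with budget $n'\asymp n^{4/5}/\ln n$. By the Chebyshev and Hoeffding inequalities, all these medians are within $Cn^{-2/5}(\ln n)^{3/2}$ of their targets with probability at least $1-1/n$.

From a fixed countable subset of $\mathcal G$ that is dense for the supremum norm, select $G$ whose largest deviation from the medians is within $n^{-2/5}$ of the infimum. Since $(F-G)'$ is $2M$-Lipschitz, linear interpolation shows that $e\le Cn^{-2/5}(\ln n)^{3/2}$ on the same event. There, \eqref{eq:rem} gives $|\mathcal R(F,G)|\le Cn^{-11/20}(\ln n)^3$ for large $n$. As $\mathcal R$ is always bounded, $\E[\mathcal R(F,G)^2]\le C/n$.

With the other half of the budget and new scenarios, compute an estimate $\widehat g$ of $\int g^G\mathrm dF$ as in Step~4. Return
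\[
\rho_{D_\delta}(G)-\int g^G\,\mathrm dG+\widehat g.
\]
By \eqref{eq:bias} and the preceding bounds, its $L^2$-error is at most $CtP_n(D)$.

\step{Step 6. Lower bound.}
First compare the Gaussian models with $X_0\sim\mathcal N(0,1)$ and $X_0\sim\mathcal N(t,1)$. Given the past, each observation is Gaussian in both models, with the same variance, which is at least $1$, and with means at most $t$ apart. The divergence is thus at most $nt^2/2=\frac12$, while $\rho_D$ differs by $t$. Hence
\begin{equation}\label{eq:shift}
\cE_n(\rho_D)\ge t/4.
\end{equation}

Next, let $G$ be the standard Gaussian distribution function, $g=g^G$ and $J=\lfloor\log_2(1/\delta)\rfloor$. For $j\ge1$, the vanishing moments give $b_j(g)\le C2^{-j}\|g''\|_1\le C2^{-j}/\delta$, and likewise $b_j((1-\zeta_0)g)\le C2^{-j}$. Also $b_0(\zeta_0g)\le C$. Applying \eqref{eq:besov} to $\zeta_0g$ and using \eqref{eq:comp}, we deduce that
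\[
\sum_{j=1}^Jb_j(g)\ge cP_n(D)-C.
\]
Let $u$ be $c_0$ times the sum \eqref{eq:test}, restricted to $1\le j\le J$. Since $g_Q=0$ when $g$ is affine on $Q^*$, the function $u$ is supported in a fixed compact set, on which we take $\zeta=1$. Then $\bar u=0$ and $f^u=\gamma_0+u$, with $\|u\|_{C^s}\le Cc_0$ and $\|u\|_*\le c_0t$. For a small enough constant $c_0$, this model satisfies Assumption~\ref{asp:risk}, and Proposition~\ref{prop:info} bounds the divergence by $\frac12$.

Let $F$ be the distribution function of $f^u$. Each level of $u$ has a primitive bounded by $Ct$, so $e\le CtJ$ and $e^2/\delta\le Ct$. By \eqref{eq:bias} and \eqref{eq:rem},
\[
\rho_D(F)-\rho_D(G)\ge\int gu-Ct=c_0t\sum_{j=1}^Jb_j(g)-Ct\ge t\big(cP_n(D)-C\big).
\]
The two-point bound gives $\cE_n(\rho_D)\ge t(cP_n(D)-C)$. Together with \eqref{eq:shift}, this yields $\cE_n(\rho_D)\ge ctP_n(D)$.\qed

\end{document}
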